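# A Maximally Robust Approach to Heterogeneous Treatment Effect Estimation under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the Conditional Average Treatment Effect (CATE) that use an instrumental variable depend on working models for several nuisance functions. Zhang and Qiao (2024) listed six scenarios of correct specification under which one of their three loss functions is minimized by the CATE. In this paper, we determine exactly how far this list can be extended. It has two maximal extensions, and no estimator is uniformly consistent over an extension contained in neither. Over each of the two, a single estimator attains the oracle regression rate for a general class of effect functions. The first extension has 29 minimal scenarios, and its nuisance models need only be correct up to unknown monotone transformations. The positive results follow from a finite-sample oracle inequality whose nuisance terms are shown to be unimprovable in general.

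## 1 Introduction

The benefit of a treatment often depends on who receives it. This dependence is summarized by the Conditional Average Treatment Effect (CATE), whose sign gives the optimal Individualized Treatment Regime (ITR). When all confounders are measured, the CATE can be learned with an error that is of second order in the errors of the nuisance estimates (Nie and Wager, 2021; Kennedy, 2023).

When a confounder is unmeasured, an instrumental variable (IV) can restore identification. Robins (1994) and Okui et al. (2012) developed estimating equations, including doubly robust ones, for parametric effect models. Wang and Tchetgen Tchetgen (2018) estimated the average effect in a union of three models, and Cui and Tchetgen Tchetgen (2021) carried this approach over to ITRs. For a nonparametric CATE, Syrgkanis et al. (2019) gave orthogonal losses. Frauen and Feuerriegel (2022) proposed MRIV, which is consistent in three scenarios. Zhang and Qiao (2024, Theorem 3) raised the number to six. Their theorem concerns population minimizers, and the six scenarios are divided among three losses, with at most four for any one loss.

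Another line of work improves on plug-in nuisance estimates by calibration. Hirshberg and Wager (2021) chose weights that balance a function class. Van der Laan et al. (2024) used isotonic calibration for inference on linear functionals, under a partial orthogonality condition. The closest methods to ours are those of Gu et al. (2026) and Gu (2026), for the scalar coefficient of a partially linear model with an exogenous treatment. There, adversarial moment calibration leaves a product of approximation errors and a complexity term, and Hu and Simchi-Levi (2026) proved a matching lower bound. That principle is theirs, and their localized complexity term is finer than ours. The IV problem has two further difficulties. The compliance function may be unlearnable and may change sign. The outcome side can also be specified in several ways, some of which are not regressions of any observed variable.

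In this paper, we propose Calibrated Learning using Instrumental Variables (IV-CL), and we strengthen the theorem of Zhang and Qiao in four ways.

1. One estimator covers a family with 29 minimal scenarios, including all six of theirs, without knowing which one holds.
2. A nuisance working model counts as correct whenever the truth is an unknown monotone function of it.
3. The conclusion is a finite-sample bound at the oracle rate, however wrong the remaining working models are.
4. We characterize all families of scenarios that contain the six and can be covered by any estimator.

Section 2 fixes the notation and Section 3 defines IV-CL. Section 4 gives its oracle inequality. The main results are in Section 5, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Notations and Preliminaries

We observe $n$ independent copies of $(Y,X,A,Z)$, with outcome $Y\in\mathbb R$, covariates $X\in\mathcal X$, treatment $A\in\{\pm1\}$ and instrument $Z\in\{\pm1\}$. Let $U$ be the unmeasured confounder and $Y(a)$ the potential outcome. The target is $\Delta(x)=\mathbb E[Y(1)-Y(-1)\mid X=x]$. For $z=\pm1$, write
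$$\pi(x)=\mathrm P[Z=1\mid X=x],\qquad \mu_z^Y(x)=\mathbb E[Y\mid Z=z,X=x],\qquad \mu_z^A(x)=\mathbb E[A\mid Z=z,X=x].$$
Let $\mu_0^Y=(\mu_1^Y+\mu_{-1}^Y)/2$ and $\mu_0^A=(\mu_1^A+\mu_{-1}^A)/2$, which Zhang and Qiao call $m^Y$ and $m^A$. The compliance function is $\delta=(\mu_1^A-\mu_{-1}^A)/2$.

**Assumption 1.** The instrument affects the outcome only through the treatment, $Y(a)\perp(Z,A)\mid X,U$, and $Z\perp U\mid X$. Moreover, $0<\pi<1$, $\delta\neq0$, and $\mathbb E[A\mid Z=1,X,U]-\mathbb E[A\mid Z=-1,X,U]$ does not depend on $U$.

Under Assumption 1, the CATE is the conditional Wald ratio (Wang and Tchetgen Tchetgen, 2018; Zhang and Qiao, 2024, Proposition 1). That is,
$$\mu_1^Y-\mu_{-1}^Y=\Delta\delta,\qquad \mu_1^A-\mu_{-1}^A=2\delta. \tag{1}$$

Nine functions are involved: $\pi$, $\Delta$, the *outcome block* $\{\mu_{-1}^Y,\mu_0^Y,\mu_1^Y\}$, and the *treatment block* $\{\mu_{-1}^A,\mu_0^A,\mu_1^A,\delta\}$. Each has a working model, marked by a tilde. Working models are fixed functions into $[-1,1]$, for instance fits from an independent sample, and they need not be compatible with each other. A *scenario* is a subset $S$ of the nine functions. It *holds* if each of its members equals its working model.

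Theorem 3 of Zhang and Qiao (2024) shows that $\Delta$ minimizes a residualized weighted least squares loss in the scenarios
$$\begin{aligned}
S_1&=\{\pi,\Delta\},&S_2&=\{\pi,\delta\},&S_3&=\{\mu_1^Y,\mu_1^A,\Delta\},\\
S_4&=\{\mu_{-1}^Y,\mu_{-1}^A,\Delta\},&S_5&=\{\mu_0^Y,\mu_0^A,\Delta\},&S_6&=\{\mu_0^Y,\mu_0^A,\delta\}.
\end{aligned}$$
It uses one residualization for $S_3$, a second for $S_4$, and a third for $S_5$ and $S_6$. MRIV covers $S_1$, $S_2$ and $S_4$.

At a fixed law, universally consistent regression recovers $\Delta$ without any working model. Following Robins and Ritov (1997), we therefore ask for guarantees that are uniform over the laws in a scenario.

Unless stated otherwise, probabilities are conditional on $X_1,\dots,X_n$, which may be arbitrary. We identify a function with its vector of values at these points, and operations on vectors are coordinatewise. We write
$$\langle a\rangle=\frac1n\sum_{i=1}^na_i,\qquad \|a\|=\langle a^2\rangle^{1/2},\qquad \|a\|_4=\langle a^4\rangle^{1/4}.$$

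## 3 Calibrated Learning with Instrumental Variable Approach

A finite-sample bound requires quantitative overlap and a scale for the outcome.

**Assumption 2.** For a known $\eta\in(0,1/2]$, we have $\eta\le\pi\le1-\eta$. The outcome is scaled so that $|\Delta|\le1$, $|\mu_{\pm1}^Y|\le1$ and $\mathbb E[\exp(Y^2)\mid X]\le3$.

For $\lambda:\mathcal X\to[0,1]$, define the *anchor*
$$u_\lambda=\lambda\mu_1^Y+(1-\lambda)\mu_{-1}^Y,\qquad v_\lambda=\lambda\mu_1^A+(1-\lambda)\mu_{-1}^A.$$
The pair $(\mu_j^Y,\mu_j^A)$ is the anchor with $\lambda=(1+j)/2$. Let $I=(1+Z)/2$. The next lemma expresses the doubly robust IV moment of Robins (1994) and Okui et al. (2012) in terms of an arbitrary anchor.

**Lemma 1.** *Let $f,q,h$ be functions of $X$, and put $R=Y-fA/2$ and $b=u_\lambda-fv_\lambda/2$. Under (1),*
$$\mathbb E[R\mid X]-b=(\pi-\lambda)\delta(\Delta-f), \tag{2}$$
$$\mathbb E[(I-q)(R-h)\mid X]=\omega\,\delta\,(\Delta-f)+(\pi-q)(b-h), \tag{3}$$
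*where $\omega=\pi(1-q)(1-\lambda)+(1-\pi)q\lambda$. If $\pi,q\in[\eta,1-\eta]$, then $\eta^2\le\omega\le1$.*

The weight $\omega$ is positive even when $q$ is far from $\pi$. To test whether $f=\Delta$, it therefore suffices to make the last term of (3) small and to know the sign of $\delta$. No division by $\delta$ is needed.

### 3.1 Conditional Average Treatment Effect Estimation

IV-CL takes three inputs besides $\tilde\Delta$ and $\eta$:

- a finite set $\mathcal F$ of candidate functions $\mathcal X\to[-1,1]$, distinct as vectors;
- a nonempty compact working class $\mathcal G\subseteq[-L,L]^n$, where $L\ge1$;
- a strength level $\nu\in(0,1]$.

Section 5 builds $\mathcal G$ from the working models. Set $\tau=\{\eta^2\nu/(1200L)\}^2$, and split the sample by independent fair coins $\xi_i\in\{0,1\}$. Each pair of candidates is compared as follows. Ties are broken by fixed measurable rules.

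**Step 1 (direction).** Name the two candidates $f$ and $f'$ so that, with $r=\|f'-f\|$,
$$w=(f'-f)\,\mathbf 1\big[\,|f'-\tilde\Delta|\ge|f-\tilde\Delta|\,\big]\quad\text{satisfies}\quad\|w\|^2\ge r^2/2.$$
At least one of the two namings has this property. Put $R=Y-fA/2$ and
$$\mathcal B=\{g-fg'/2:g,g'\in\mathcal G\},\qquad \mathcal H=\{\sigma h:\sigma\in\mathcal G\cup\{\operatorname{sign}w\},\ h\in\mathcal G\cup\mathcal B\}.$$
Define the seminorms $N(a)=\sup_{\phi\in\mathcal H}|\langle w\phi a\rangle|$ and $|a|_w=\langle\xi|w|a^2\rangle^{1/2}$. Let $d_w$ denote distance to a set in $|\cdot|_w$.

**Step 2 (calibration).** Compute
$$\hat\pi\in\operatorname{argmin}\big\{d_w(q,\mathcal G):q\in[\eta,1-\eta]^n,\ N\big(\xi q-(1-\xi)I\big)\le\tau r^2\big\},$$
$$\hat m\in\operatorname{argmin}\big\{d_w(q,\mathcal B):q\in[-\tfrac32,\tfrac32]^n,\ N\big(\xi q-(1-\xi)R\big)\le\tau r^2\big\}.$$
If a program is infeasible, use the constant $1/2$ as its solution.

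**Step 3 (shrinkage).** Let $\bar b$ be a nearest point of $\mathcal B$ to $\hat m$ in $|\cdot|_w$. Set
$$\hat b=\bar b+\Big(1-\frac{2r}{|\hat m-\bar b|_w}\Big)_+(\hat m-\bar b),$$
with $\hat b=\bar b$ if the denominator vanishes. This step allows for the gap (2) between the regression of $R$ and the anchor.

**Step 4 (test).** Declare that $f'$ beats $f$ if
$$T=\sup_{\sigma\in\mathcal G}\big\langle\xi w\sigma(I-\hat\pi)(R-\hat b)\big\rangle>\eta^2\nu r^2/16.$$
Otherwise $f$ beats $f'$.

We combine the comparisons by the device of Birgé (2006). Let $D(f)$ be the largest distance from $f$ to a candidate that beats it, or zero if there is none. The IV-CL estimator is
$$\hat\Delta\in\operatorname*{argmin}_{f\in\mathcal F}D(f).$$

### 3.2 Optimal Individualized Treatment Regime Estimation

The estimated ITR treats exactly when $\hat\Delta>0$. Wherever it differs from the optimal ITR, $|\Delta|\le|\hat\Delta-\Delta|$. Its average loss in value is thus at most $\|\hat\Delta-\Delta\|$, so the upper bounds below apply to it as well.

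## 4 Rate-Optimal Estimation by Calibration

We measure the size of $\mathcal F$ by any $\varepsilon>0$ such that
$$\#\{f\in\mathcal F:\|f-f_0\|\le r\}\le\exp(n\varepsilon r)\quad\text{for all }f_0\in\mathcal F,\ r\ge\varepsilon. \tag{4}$$
The *oracle rate* is $\mathcal E=\varepsilon+\min_{f\in\mathcal F}\|f-\Delta\|$. Two examples are standard.

- Suppose $\Delta$ lies in a $d$-dimensional linear space. Take a maximal $\varepsilon$-separated set of its members bounded by one. The count in (4) is at most $(1+2r/\varepsilon)^d$, so $\varepsilon=\sqrt{2d/n}$ gives $\mathcal E\le2\sqrt{2d/n}$.
- Suppose $\Delta$ lies in a Hölder ball of order $s$ on $[0,1]^p$. A supremum-norm net with $\log|\mathcal F|\le n\varepsilon^2$ gives $\mathcal E=O(n^{-s/(2s+p)})$.

These are the minimax rates of ordinary regression (Tsybakov, 2009), which is the special case $A=Z$, $\pi=1/2$.

We measure the size of $\mathcal G$ by
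$$\kappa=\kappa(\mathcal G)=\sup_{\sum_ia_i^2\le1}\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_ia_ig_i\Big|,$$
where the $\epsilon_i$ are independent uniform signs. Misspecification is measured by
$$\rho_\pi=\min_{g\in\mathcal G}\|\pi-g\|_4,\qquad \rho_\mu=\min_{\lambda}\ \min_{g,g'\in\mathcal G}\big(\|u_\lambda-g\|_4+\|v_\lambda-g'\|_4\big),$$
$$\rho_\delta=\min_{\sigma\in\mathcal G}\big\|(\tilde\Delta-\Delta)\,\mathbf 1[\sigma\delta<\nu]\big\|.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is a constant $C$, depending only on $(\eta,\nu,L)$, such that for every $n$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\|\hat\Delta-\Delta\|\le C\Big(\mathcal E+\frac{\kappa+\sqrt t}{\sqrt n}+\rho_\pi\rho_\mu+\rho_\delta\Big).$$
*The result remains true for $A\in[-1,1]$ if Assumption 1 is replaced by (1).*

The estimator does not use $\kappa$, the best anchor, or any of the three misspecification levels. The error of $\tilde\Delta$ matters only where the best $\sigma$ fails to align with $\delta$.

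The bound also transfers to new subjects. If $\mathcal F$ is fixed in advance and $\log|\mathcal F|\le n\varepsilon^2$, the multiplicative Chernoff bound gives $\mathbb E_X(f-\Delta)^2\le2\|f-\Delta\|^2+32(\varepsilon^2+t/n)$ for all $f\in\mathcal F$, with probability at least $1-e^{-t}$ over the covariates.

The next result shows that none of the three nuisance terms can be reduced in general.

**Proposition 1.** *Let the $X_i$ be distinct, $\eta=\nu=1/4$ and $\tilde\Delta=0$. Consider laws that satisfy Assumptions 1 and 2, with constant $\Delta$ and $|\delta|=1/4$.*

*(a) Let $\mathcal G$ contain the constants $0$, $1/2$ and $1$, and let $r_1,r_2,r_3\in[0,1]$. Every estimator has error at least $(r_1r_2+r_3)/16$ with probability at least $1/2$, under some such law with $\rho_\pi\le r_1$, $\rho_\mu\le r_2$ and $\rho_\delta\le r_3$.*

*(b) Let $0<\gamma<1/2$ and $\tilde\pi(X_i)=1/4+i/(2n)$. Let $\mathcal G$ consist of all $\varphi\circ\tilde\pi$ with $|\varphi|\le1$ and $|\varphi(s)-\varphi(s')|\le|s-s'|^\gamma$. Then $\kappa/\sqrt n\le C_\gamma n^{-\gamma}$. Every estimator has error at least $n^{-\gamma}/8$ with probability at least $1/2$, under some such law with $\rho_\pi=\rho_\delta=0$.*

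## 5 Robustness Properties

We say that a scenario *holds ordinally* if each member other than $\Delta$ is a monotone function of its working model, and $\tilde\Delta=\Delta$ when $\Delta$ is a member. The monotone functions are unknown and may be discontinuous. A scenario that holds also holds ordinally.

Any two members of a block determine the rest of that block. Let $\bar S$ be $S$ together with each block of which $S$ has at least two members. Define $\mathcal S_{\mathrm I}$ as the family of scenarios $S$ that satisfy both of the following conditions.

- **(i)** Either $\pi\in S$, or $\{\mu_j^Y,\mu_j^A\}\subseteq\bar S$ for some $j\in\{-1,0,1\}$.
- **(ii)** Either $\Delta\in S$ or $\delta\in\bar S$.

Table 1 lists the minimal members of this family.

**Table 1.** The 29 minimal scenarios of $\mathcal S_{\mathrm I}$.

| Form | Number | Includes |
|---|---|---|
| $\pi$, with $\Delta$, or $\delta$, or two of the $\mu_j^A$ | 5 | $S_1,S_2$ |
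| one $\mu_j^Y$, with any two members of the treatment block | 18 | $S_6$ |
| $\Delta$ and one $\mu_j^A$, with $\mu_j^Y$ or with the other two outcome means | 6 | $S_3,S_4,S_5$ |

The second family is
$$\mathcal S_{\mathrm{II}}=\{S\in\mathcal S_{\mathrm I}:\delta\in S\text{ or }\Delta\in S\}\ \cup\ \{S:\{\delta,\Delta,\mu_j^Y\}\subseteq S\text{ for some }j\}.$$
Both families contain $S_1,\dots,S_6$, and neither contains the other.

Let $s_1,\dots,s_8$ be the working models other than $\tilde\Delta$. Given $\delta_0\in(0,1]$, let $\hat\Delta$ be IV-CL with $\nu=\delta_0^2$, $L=9$ and
$$\mathcal G=\Big\{\sum_lc_l\,\mathbf 1[s_{k_l}\ge t_l]:\ \sum_l|c_l|\le9\Big\}, \tag{5}$$
where the sums are finite. Let $\hat\Delta'$ be the same estimator with $A$ replaced by $Z\tilde\delta(X)$. Let $\hat\Delta_{\mathrm{II}}$ be the pointwise median of $\hat\Delta$, $\hat\Delta'$ and $\tilde\Delta$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $|\delta|\ge\delta_0$. There is a constant $C$, depending only on $(\eta,\delta_0)$, for which the following hold for every $n$ and $t\ge1$.*

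*(a) If any one scenario of $\mathcal S_{\mathrm I}$ holds ordinally, then with probability at least $1-e^{-t}$,*
$$\|\hat\Delta-\Delta\|\le C\big(\mathcal E+\sqrt{t/n}\big). \tag{6}$$

*(b) If any one scenario of $\mathcal S_{\mathrm{II}}$ holds, then $\hat\Delta_{\mathrm{II}}$ satisfies the same bound.*

For example, suppose the CATE is linear and the instrument always encourages treatment. Root-$n$ estimation then needs only a score that ranks the subjects correctly by $\pi$; here one applies Theorem 1 with $\sigma=1$. A monotone link can itself be learned only at rate $n^{-1/3}$ in the worst case. A bound by the product of estimation errors would give that slower rate, because the outcome models may be inconsistent.

When no scenario holds, Theorem 1 still applies with the class (5). This class contains the eight working models and $\operatorname{sign}\tilde\delta$. The additional error in (6) is therefore at most a constant times
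$$\|\tilde\pi-\pi\|_4\min_j\big(\|\tilde\mu_j^Y-\mu_j^Y\|_4+\|\tilde\mu_j^A-\mu_j^A\|_4\big)+\big\|(\tilde\Delta-\Delta)\mathbf 1[\operatorname{sign}\tilde\delta\ne\operatorname{sign}\delta]\big\|.$$
In comparison, the pointwise bound for MRIV (Frauen and Feuerriegel, 2022, Theorem 2) uses only $j=-1$. It also multiplies the error of $\tilde\Delta$ by the full errors of $\tilde\pi$ and $\tilde\delta$.

The next theorem is the converse of Theorem 2.

**Theorem 3.** *Let $\mathcal S$ be a family of scenarios that contains $S_1$ and $S_2$ and is contained in neither $\mathcal S_{\mathrm I}$ nor $\mathcal S_{\mathrm{II}}$. There are constant working models with the following property. For every $n$, all distinct $X_1,\dots,X_n$ and every estimator $\check\Delta$,*
$$\mathrm P\big[\|\check\Delta-\Delta\|\ge1/112\big]\ge1/2$$
*under some law in which a scenario of $\mathcal S$ holds. This law satisfies Assumptions 1 and 2 with $\eta=1/4$, has $|\delta|\ge1/8$, and has constant $\Delta$.*

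Theorems 2 and 3 together classify all extensions of the six scenarios. An extension admits a uniformly consistent estimator if and only if it lies in $\mathcal S_{\mathrm I}$ or in $\mathcal S_{\mathrm{II}}$, and it then admits the oracle rate. For instance, the scenario $\{\delta,\mu_0^Y\}$ from Theorem 2 of Zhang and Qiao (2024) lies in neither family. No uniformly consistent estimator can therefore merge their two robustness theorems.

Finally, the six scenarios could not have been united by a better choice of loss.

**Proposition 2.** *There are constant working models for which no loss $\ell(\theta;Y,A,Z,X)$ has the following property: whenever $S_2$, $S_3$ or $S_4$ holds, $\Delta(x)$ is the unique minimizer of $\theta\mapsto\mathbb E[\ell(\theta;Y,A,Z,X)\mid X=x]$.*

## 6 Conclusions

We have found the two maximal extensions of the six robustness scenarios for CATE estimation with a binary instrument, and given an estimator with the oracle rate for each. In the first extension, the nuisance models need only order the subjects correctly.

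The results are theoretical, and we report no numerical study. They require known lower bounds on overlap and instrument strength, and the constants are not optimized. With the class (5), each comparison consists of convex quadratic programs of polynomial size. However, there are about $|\mathcal F|^2/2$ comparisons, which is more than polynomial in $n$ for nonparametric classes. A fast algorithm with the same guarantee remains to be found.

## A Proofs

**Proof of Lemma 1.** Let $m_z=\mathbb E[R\mid Z=z,X]$. By (1), $m_1-m_{-1}=\delta(\Delta-f)$. Since $\mathbb E[R\mid X]=\pi m_1+(1-\pi)m_{-1}$ and $b=\lambda m_1+(1-\lambda)m_{-1}$, we obtain (2). The left side of (3) equals
$$\operatorname{Cov}(I,R\mid X)+(\pi-q)\big(\mathbb E[R\mid X]-h\big),$$
and the covariance is $\pi(1-\pi)\delta(\Delta-f)$. Substituting (2) gives (3), because $\pi(1-\pi)+(\pi-q)(\pi-\lambda)=\omega$. Finally, $\omega$ is a convex combination of $\pi(1-q)$ and $(1-\pi)q$. ∎

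**Lemma 2.** *Let $K\ge1$, and let $\mathcal K\subseteq[-K,K]^n$ satisfy $\kappa(\mathcal K)\le K(1+\kappa)$. Let $|w_i|\le2$ and $\|w\|\le r$. If the $W_i$ are independent and centered, with $\mathbb E\exp(W_i^2/K^2)\le3$, then for $0<\tau\le1$,*
$$\mathrm P\Big[\sup_{\phi\in\mathcal K}|\langle w\phi W\rangle|>\tau r^2\Big]\le\exp\Big\{(1+\kappa)^2-\frac{\tau^2nr^2}{16K^4}\Big\}.$$

*Proof.* Put
$$M=\sup_\phi\Big|\sum_iw_i\phi_iW_i\Big|,\qquad M'=\sup_\phi\Big|\sum_i\epsilon_iw_i\phi_iW_i\Big|,\qquad V^2=\sum_iw_i^2W_i^2,$$
and let $s=\tau/(8K^4)$. Symmetrization gives $\mathbb Ee^{sM}\le\mathbb Ee^{2sM'}$.

Given $W$, the mean of $M'$ is at most $K(1+\kappa)V$, and changing $\epsilon_i$ changes $M'$ by at most $2K|w_iW_i|$. The moment generating function form of the bounded differences inequality yields
$$\mathbb E[e^{2sM'}\mid W]\le\exp\{2sK(1+\kappa)V+2s^2K^2V^2\}\le\exp\{(1+\kappa)^2+3s^2K^2V^2\}.$$
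Since $3s^2K^4w_i^2\le1$, Jensen's inequality gives
$$\mathbb E\exp(3s^2K^2w_i^2W_i^2)\le3^{3s^2K^4w_i^2}\le\exp(4s^2K^4w_i^2).$$
Hence $\mathbb Ee^{sM}\le\exp\{(1+\kappa)^2+4s^2K^4nr^2\}$. Markov's inequality at the level $\tau nr^2$ finishes the proof. ∎

**Lemma 3.** *Consider two candidates at distance $r$. Suppose one of them is within $\tau r$ of $\Delta$, and that $\rho_\pi\rho_\mu\le\tau r$ and $\rho_\delta\le\tau r$. Then that candidate wins with probability at least $1-4\exp\{(1+\kappa)^2-cnr^2\}$, where $c>0$ depends only on $(\eta,\nu,L)$.*

*Proof.* Use the notation of Section 3.1. Let $\lambda$ attain the minimum in $\rho_\mu$, and put $b=u_\lambda-fv_\lambda/2$ and $m=\mathbb E[R\mid X]$.

*Concentration.* The vectors $\hat\pi$ and $\hat b$ depend only on $\xi$ and on the observations with $\xi_i=0$. Let $\mathbb E'$ denote expectation given these, and put $\Psi=(I-\hat\pi)(R-\hat b)$. Consider the four quantities
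$$N\big(\xi\pi-(1-\xi)I\big),\quad N\big(\xi m-(1-\xi)R\big),\quad \sup_{\sigma\in\mathcal G}|\langle\xi w\sigma(\Psi-\mathbb E'\Psi)\rangle|,\quad |\langle(\xi-\tfrac12)w^2\rangle|. \tag{7}$$
Each has the form treated in Lemma 2, the third one conditionally. The classes are $\mathcal H$, $\mathcal H$, $\mathcal G$ and $\{w\}$. In each case $W_i$ is centered, and $|W_i|$ is at most $|Y_i|$ plus a constant depending on $L$. Assumption 2 then gives the moment condition for large $K$.

We next check the complexity condition. The functional $\kappa(\cdot)$ is subadditive over sums and unions. It does not increase when a class is multiplied by a fixed vector bounded by one, and $\kappa(\{a\})\le\max_i|a_i|$. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives $\kappa(\psi\circ\mathcal K)\le2\ell\,\kappa(\mathcal K)$ for every $\ell$-Lipschitz $\psi$ with $\psi(0)=0$. Applying it to $4\sigma h=(\sigma+h)^2-(\sigma-h)^2$ shows that $\kappa(\mathcal H)\le K(1+\kappa)$ for some $K$ depending only on $L$.

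With the stated probability, all four quantities in (7) are therefore at most $\tau r^2$. We work on this event. In particular, $\langle\xi w^2\rangle\ge r^2/4-\tau r^2\ge r^2/8$.

*Calibration.* The vectors $\pi$ and $m$ are feasible in Step 2. Hence $N(\xi(\pi-\hat\pi))$ and $N(\xi(m-\hat m))$ are at most $2\tau r^2$. Write $[a,a']_\sigma=\langle\xi w\sigma aa'\rangle$. For $\sigma\in\mathcal G\cup\{\operatorname{sign}w\}$ and $h,h'\in\mathcal G\cup\mathcal B$, it follows that
$$|[\pi-\hat\pi,h-h']_\sigma|\le4\tau r^2,\qquad |[m-\hat m,h-h']_\sigma|\le4\tau r^2. \tag{8}$$
By Cauchy–Schwarz, we also have $|[a,a']_\sigma|\le L|a|_w|a'|_w$.

Let $\alpha=d_w(\pi,\mathcal G)$ and $\beta=d_w(b,\mathcal B)$, attained at $g^\circ$ and $b^\circ$. Since $|a|_w^2\le r\|a\|_4^2$, we have $\alpha\le\sqrt r\rho_\pi$ and $\beta\le\sqrt r\rho_\mu$. Consequently,
$$\alpha\beta\le\tau r^2,\qquad \min(\alpha,\beta)\le\sqrt\tau\,r. \tag{9}$$
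By (2), $|m-b|_w\le\sqrt2\,\|\Delta-f\|\le\sqrt2(1+\tau)r\le2r$.

Let $\hat g$ be a nearest point of $\mathcal G$ to $\hat\pi$. Optimality in Step 2 gives $|\hat\pi-\hat g|_w\le\alpha$ and $|\hat m-\bar b|_w\le|m-b^\circ|_w\le\beta+2r$. Step 3 then gives $|\hat b-\bar b|_w\le\beta$ and $|\hat b-\hat m|_w\le2r$. We obtain four decompositions:
$$\begin{aligned}
\pi-\hat\pi&=(g^\circ-\hat g)+e_1,&|e_1|_w&\le2\alpha,\\
b-\hat b&=(b^\circ-\bar b)+e_2,&|e_2|_w&\le2\beta,\\
m-\hat m&=(b^\circ-\bar b)+e_3,&|e_3|_w&\le2\beta+4r,\\
b-\hat b&=(m-\hat m)+e_4,&|e_4|_w&\le4r.
\end{aligned}$$
The first line and (8) with $\sigma=\operatorname{sign}w$ give $|\pi-\hat\pi|_w^2\le4\tau r^2+2\alpha|\pi-\hat\pi|_w$. The third line gives $|m-\hat m|_w^2\le4\tau r^2+(2\beta+4r)|m-\hat m|_w$ in the same way. Thus
$$|\pi-\hat\pi|_w\le2\alpha+2\sqrt\tau\,r,\qquad |m-\hat m|_w\le2\beta+6r.$$

*Bias.* For $\sigma\in\mathcal G$, let $B_\sigma=[\pi-\hat\pi,b-\hat b]_\sigma$. If $\beta\le\sqrt\tau r$, the second decomposition, (8) and (9) give
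$$|B_\sigma|\le4\tau r^2+2L\beta(2\alpha+2\sqrt\tau r)\le12L\tau r^2.$$
Otherwise $\alpha\le\sqrt\tau r$, and we write
$$B_\sigma=[g^\circ-\hat g,m-\hat m]_\sigma+[e_1,m-\hat m]_\sigma+[\pi-\hat\pi,e_4]_\sigma.$$
This yields
$$|B_\sigma|\le4\tau r^2+2L\alpha(2\beta+6r)+4Lr(2\alpha+2\sqrt\tau r)\le36L\sqrt\tau r^2.$$
Now apply (3) with $q=\hat\pi$ and $h=\hat b$ at the coordinates with $\xi_i=1$. Together with the third bound in (7), this shows
$$\Big|T-\sup_{\sigma\in\mathcal G}\langle\xi w\sigma\omega\delta(\Delta-f)\rangle\Big|\le37L\sqrt\tau r^2. \tag{10}$$

*Decision.* Recall that $L\sqrt\tau=\eta^2\nu/1200$. If $\|f-\Delta\|\le\tau r$, the supremum in (10) is at most $L\tau r^2$. Then $T\le38L\sqrt\tau r^2<\eta^2\nu r^2/16$, and $f$ wins.

Suppose instead that $\|f'-\Delta\|\le\tau r$. Choose $\sigma$ attaining $\rho_\delta$, and put $J=\mathbf 1[\sigma\delta<\nu]$. The definition of $w$ implies $|w|\le2|f'-\tilde\Delta|$. Hence
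$$\|wJ\|\le2\|f'-\Delta\|+2\rho_\delta\le4\tau r.$$
Moreover, $w(\Delta-f)=w^2+w(\Delta-f')$ and $\sigma\omega\delta\ge\eta^2\nu-2LJ$. It follows that
$$\langle\xi w\sigma\omega\delta(\Delta-f)\rangle\ge\eta^2\nu r^2/8-32L\tau^2r^2-L\tau r^2.$$
By (10), $T\ge\eta^2\nu r^2/8-70L\sqrt\tau r^2>\eta^2\nu r^2/16$, and $f'$ wins. ∎

**Proof of Theorem 1.** Let $f_0$ be a candidate nearest to $\Delta$. For a constant $C_0\ge1/\tau$, put
$$r_0=C_0\Big(\mathcal E+\frac{\kappa+\sqrt t}{\sqrt n}+\rho_\pi\rho_\mu+\rho_\delta\Big).$$
Lemma 3 applies to $f_0$ and any candidate farther than $r_0$ from it. Group these candidates into the shells $2^kr_0<\|f-f_0\|\le2^{k+1}r_0$. By (4),
$$\mathrm P[D(f_0)>r_0]\le\sum_{k\ge0}4\exp\big\{2^{k+1}n\varepsilon r_0+(1+\kappa)^2-c\,4^knr_0^2\big\}.$$
We have $\varepsilon\le r_0/C_0$ and $\max\{(1+\kappa)^2,t\}\le nr_0^2/C_0^2$. For $C_0$ large in terms of $c$, the $k$-th exponent is at most $-c\,4^kC_0^2t/2$, and the sum is at most $e^{-t}$.

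If $\hat\Delta\ne f_0$, one of the two beats the other. Therefore
$$\|\hat\Delta-f_0\|\le\max\{D(\hat\Delta),D(f_0)\}=D(f_0).$$
So $\|\hat\Delta-\Delta\|\le2r_0$ with probability at least $1-e^{-t}$. The argument used Assumption 1 only through (1), and it used no property of the range of $A$ beyond $|A|\le1$. ∎

**Proof of Theorem 2.** The class (5) is a compact polytope in $[-9,9]^n$. For fixed $k$, the sums $\sum_i\epsilon_ia_i\mathbf 1[s_k(X_i)\ge t]$ are partial sums in the order given by $s_k$. By Doob's inequality, their squared maximum over $t$ has mean at most $4\sum_ia_i^2$. Hence $\kappa\le9\sqrt{8\cdot4}<51$.

A vector in $[-1,1]^n$ that is a monotone function of some $s_k$ is a constant plus its successive jumps. It thus has a representation as in (5) with $\sum_l|c_l|\le3$. Within a block, each member is a linear combination of any two others, with absolute coefficients summing to at most three. This follows from $2\mu_0=\mu_1+\mu_{-1}$ and $\mu_j^A-\mu_k^A=(j-k)\delta$. Therefore, if $S$ holds ordinally, every member of $\bar S\setminus\{\Delta\}$ lies in $\mathcal G$.

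(a) Condition (i) gives $\rho_\pi=0$ or $\rho_\mu=0$. Condition (ii) gives $\rho_\delta=0$: either $\tilde\Delta=\Delta$, or $\sigma=\delta$ lies in $\mathcal G$ and satisfies $\sigma\delta\ge\delta_0^2=\nu$. Theorem 1 now gives (6).

(b) Suppose $\tilde\delta=\delta$. The variable $Z\tilde\delta(X)$ has conditional means $z\delta$, so it satisfies (1) with the same $\delta$ and $\Delta$. Its three treatment means $j\delta$ lie in $\mathcal G$. By Theorem 1, $\hat\Delta'$ therefore satisfies (6) whenever the scenario contains $\delta$ together with $\pi$ or some $\mu_j^Y$.

It follows that two of the three estimators satisfy (6) under each $S\in\mathcal S_{\mathrm{II}}$:

- If $S\in\mathcal S_{\mathrm I}$ and $\Delta\in S$, they are $\hat\Delta$ and $\tilde\Delta$.
- If $S\in\mathcal S_{\mathrm I}$ and $\delta\in S$, they are $\hat\Delta$ and $\hat\Delta'$.
- If $\{\delta,\Delta,\mu_j^Y\}\subseteq S$, they are $\hat\Delta'$ and $\tilde\Delta$.

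The median of three numbers lies between any two of them, so its error is at most the sum of their errors. A union bound, with $t+\log2$ in place of $t$, finishes the proof. ∎

## B Technical details for the lower bounds

We use the hidden-sign mixtures of Robins and Ritov (1997) and Balakrishnan et al. (2023). We first check that our observed laws arise from the causal model.

For numbers $\pi\in[1/4,3/4]$, $|a_z|\le1/2$ and $|y_z|\le1/8$, let $Q(\pi,a,y)$ be the law on $\{\pm1\}^3$ given by
$$\mathrm P[Z=1]=\pi,\qquad \mathrm P[A=s,Y=s'\mid Z=z]=(1+sa_z+s'y_z)/4.$$

**Lemma 4.** *Suppose $a_1\ne a_{-1}$ and $\theta=2(y_1-y_{-1})/(a_1-a_{-1})$ satisfies $|\theta|\le1/4$. Then $Q(\pi,a,y)$ is the observed law of a model that satisfies Assumptions 1 and 2, with $\eta=1/4$, $\mu_z^A=a_z$, $\mu_z^Y=y_z$ and $\Delta=\theta$.*

*Proof.* The number $b=y_z-\theta a_z/2$ does not depend on $z$, and $|b|\le3/16$. Let $U$ be a uniform sign independent of $Z$. Using independent randomizations, draw signs $A$, $Y(1)$ and $Y(-1)$ with
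$$\mathbb E[A\mid Z=z,U]=a_z+U/2,\qquad \mathbb E[Y(s)\mid Z,U]=s\theta/2+(2sb-\theta)U.$$
These means lie in $[-1,1]$. Both assumptions hold, and $\Delta=\theta$. Since $\mathbb E[AU\mid Z]=1/2$, we get $\mathbb E[Y\mid Z=z]=\theta a_z/2+b=y_z$ and $\mathbb E[AY\mid Z=z]=\theta/2-\theta/2=0$. Together with $\mathbb E[A\mid Z=z]=a_z$, these moments determine the law of $(A,Y)$ given $Z$. ∎

Given two such laws $Q^+$ and $Q^-$, a *patchwork* assigns one of them to each covariate value, as the conditional law of $(Z,A,Y)$. Write $\bar Q=(Q^++Q^-)/2$.

**Lemma 5.** *Suppose $Q^\pm$ both have effect $\theta$, that $Q'^{\pm}$ both have effect $\theta'$, and that $\bar Q=\bar Q'$. Let the $X_i$ be distinct. Every estimator has error at least $|\theta-\theta'|/2$ with probability at least $1/2$, under some patchwork of $Q^\pm$ or of $Q'^{\pm}$.*

*Proof.* Choose the signs at the $X_i$ independently and uniformly. The data then have law $\bar Q^{\otimes n}$ for both pairs. The events $\{\|\check\Delta-\theta\|<|\theta-\theta'|/2\}$ and $\{\|\check\Delta-\theta'\|<|\theta-\theta'|/2\}$ are disjoint, so one has probability at most $1/2$. Some choice of signs does at least as badly as this average. ∎

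The same conclusion holds unconditionally, with probability $1/4$, when $X$ is uniform on $[0,1]$. Indeed, take the signs constant on $n^2$ equal intervals, and condition on the event that no interval contains two observations.

When $\bar Q$ itself satisfies Lemma 4, we may take $Q'^+=Q'^-=\bar Q$. To compute $\bar Q$, suppose $Q^\zeta$ has $\pi=1/2+r_1\zeta/4$, and that its $a_z$ and $y_z$ are affine in $\zeta\in\{\pm1\}$. By Bayes' rule, $\mathbb E[\zeta\mid Z=z]=r_1z/2$. Hence
$$\bar Q=Q(1/2,\bar a,\bar y),\quad\text{where }\bar a_z,\bar y_z\text{ are obtained by replacing }\zeta\text{ with }r_1z/2. \tag{11}$$

**Proof of Proposition 1.** (a) First take $\pi=1/2+r_1\zeta/4$, $a_z=z/4$ and $y_z=r_2\zeta/16$. Every patchwork has $\Delta=0$ and $\rho_\pi\le r_1$. The choices $\lambda=1/2$ and $\sigma=1$ give $\rho_\mu\le r_2$ and $\rho_\delta=0$. By (11), $\bar Q$ has $\bar y_z=r_1r_2z/32$. Its effect is $r_1r_2/4$, and its three misspecification levels are zero. Lemma 5 gives the lower bound $r_1r_2/8$.

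Next take $\pi=1/2$, $a_z=\zeta z/4$ and $y_z=\theta a_z/2$, for $\theta=0$ and for $\theta=r_3/4$. Both mixtures are uniform on $\{\pm1\}^3$. All patchworks have $\rho_\pi=\rho_\mu=0$ and $\rho_\delta\le r_3$. Lemma 5 gives the lower bound $r_3/8$. The larger of the two bounds is at least their average.

(b) Use the first construction with $r_1=n^{-\gamma}$ and $r_2=1$. Two values of $\pi$ differ by at most $n^{-\gamma}/2\le(2n)^{-\gamma}$, and the values of $\tilde\pi$ are at least $1/(2n)$ apart. Thus $\pi\in\mathcal G$ in every patchwork, and the lower bound follows.

The class $\mathcal G$ has supremum-norm entropy at most $C_\gamma u^{-1/\gamma}$ at scale $u$. Dudley's bound, truncated at $u=n^{-\gamma}$, gives
$$\kappa\le C_\gamma'\Big(1+n^{1/2-\gamma}+\int_{n^{-\gamma}}^1u^{-1/(2\gamma)}\,du\Big)\le C_\gamma''\,n^{1/2-\gamma}.\qquad∎$$

**Proof of Theorem 3.** Say that scenarios $S$ and $S'$ *conflict* if, for some constant working models, Lemma 5 applies with $|\theta-\theta'|\ge1/56$, with $S$ holding under $Q^\pm$, and with $S'$ holding under $Q'^{\pm}$. We also require $|\delta|\ge1/8$ under these laws, which is true in every construction below. It suffices to find a conflict within $\mathcal S$.

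Let $S\notin\mathcal S_{\mathrm I}$, and let $S_Y$ and $S_A$ be its intersections with the outcome and treatment blocks. We always take $\tilde\pi=1/2$. Working models that are not specified equal zero.

*Case 1: condition (ii) fails.* Then $\Delta\notin S$, and $S_A\subseteq\{\mu_k^A\}$ for some $k$. Take $\tilde\Delta=1/4$ and
$$\pi=1/2,\qquad a_z=\zeta(z-k)/4,\qquad y_z=\theta a_z/2.$$
For $\theta=0$ the scenario $S$ holds, and for $\theta=1/4$ the scenario $S_1$ holds. Both mixtures are uniform. Hence $S$ conflicts with $S_1$.

In the remaining cases condition (i) fails, so $\pi\notin S$. Suppose $S$ contains some $\mu_j^Y$ and some $\mu_k^A$. A second member of either block would give (i), and so would $j=k$. The next three cases are therefore exhaustive. In each of them $\pi=1/2+\zeta/4$, the laws $Q^\pm$ have effect $1/8$, and we compare them with $\bar Q$, computed by (11).

*Case 2: $S_Y=\emptyset$.* Take $a_z=z/4$ and $y_z=(z+\zeta)/64$. The mixture has $\delta=1/4$ and effect $3/16$. Set $\tilde\mu_k^A=k/4$ for all $k$, $\tilde\delta=1/4$ and $\tilde\Delta=1/8$. Then $S$ holds under $Q^\pm$ and $S_2$ holds under $\bar Q$, so $S$ conflicts with $S_2$.

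*Case 3: $S_Y=\{\mu_j^Y\}$ and $S_A=\{\mu_k^A\}$ with $j\ne k$.* Take
$$a_z=(z-k)(3+\zeta)/16,\qquad y_z=(z-j)(3+\zeta)/256,$$
so that $\mu_j^Y=\mu_k^A=0$ under $Q^\pm$. The mixture has $\delta=(6-k)/32$ and effect $(6-j)/\{8(6-k)\}$. This effect is at most $7/40$ and differs from $1/8$ by at least $1/56$. With $\tilde\delta=(6-k)/32$ and $\tilde\Delta=1/8$, the scenario $S$ conflicts with $S_2$.

*Case 4: $S_Y\ne\emptyset$ and $S_A\subseteq\{\delta\}$.* Take $a_z=(z+\zeta)/4$ and $y_z=z/64$, so that $\delta=1/4$ under $Q^\pm$. The mixture has $\bar a_z=3z/8$, $\delta=3/8$ and effect $1/12$. Set $\tilde\mu_j^Y=j/64$ and $\tilde\mu_j^A=3j/8$ for all $j$. For each of $\delta$ and $\Delta$, let the working model be its value under $Q^\pm$ if it belongs to $S$, and its value under $\bar Q$ otherwise. Then $S$ holds under $Q^\pm$. Under $\bar Q$, every working model is correct except those in $S\cap\{\delta,\Delta\}$. Thus $S$ conflicts with every $S'$ such that $S'\cap S\cap\{\delta,\Delta\}=\emptyset$.

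Now suppose $\mathcal S$ contains $S_1$ and $S_2$, has no conflict, and is not contained in $\mathcal S_{\mathrm I}$. By Cases 1–3, each $S\in\mathcal S\setminus\mathcal S_{\mathrm I}$ falls under Case 4. Taking $S'=S_1$ and $S'=S_2$ shows that $S$ contains both $\Delta$ and $\delta$. Since $S_Y\neq\emptyset$, we get $S\in\mathcal S_{\mathrm{II}}$.

At least one such $S$ exists, so Case 4 also forces every $S'\in\mathcal S$ to contain $\delta$ or $\Delta$. The members of $\mathcal S\cap\mathcal S_{\mathrm I}$ therefore lie in $\mathcal S_{\mathrm{II}}$ as well. Hence $\mathcal S\subseteq\mathcal S_{\mathrm{II}}$, contrary to the hypothesis. ∎

**Proof of Proposition 2.** We use the convexity of level sets of risk minimizers (see Gneiting, 2011). Take the laws and working models of Case 2 above, and set $\tilde\mu_1^Y=1/32$ and $\tilde\mu_{-1}^Y=-1/32$. Then $S_3$ holds under $Q^+$, $S_4$ holds under $Q^-$, and $S_2$ holds under $\bar Q$. If $1/8$ uniquely minimizes the expected loss under both $Q^+$ and $Q^-$, it does so under their average $\bar Q$. However, the effect under $\bar Q$ is $3/16$. ∎
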